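\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Mean Field Game with Delay:\\ Nash Equilibria That Do Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

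\begin{abstract}
Fouque and Zhang solved the master equation of a linear-quadratic inter-bank game with delayed repayment, and compared its solution with the $N$-player values at order $1/N$. We show that exactly one half of this comparison extends to all equilibria. Fix a delay $0<\tau<T$ and initial data bounded in mean square. For every $N\ge2$, the average equilibrium cost is at least the master value minus $C/N$, and every number exceeding the master value by at least $C/N$ is the average cost of an exact Markov perfect equilibrium in the weak formulation. In one family of equilibria, lending nearly stops until time $\min(\tau,T-\tau)$. The value functions solve the Nash system at the states compatible with the initial history, outside a closed set in which trajectories spend no time.
\end{abstract}

\section{Introduction}

In the model of \cite{CFMS}, $N$ banks borrow or lend in order to keep their reserves close to the average, and each loan is repaid after a time $\tau$. The game is Markovian once the controls of the last $\tau$ units of time are included in the state. The resulting Nash system has a quadratic solution, given by a Riccati system with coefficient $1-1/N^2$. Fouque and Zhang \cite{FZ} found the solution $U$ of the associated master equation. Their Theorem 5.2 bounds the average distance between $U$ and the solution of the Nash system by $C/N$. Its proof follows \cite{CDLL} and does not use the quadratic form of the $N$-player values. This suggests that the estimate might hold for every solution, and for the more general games proposed at the end of \cite{FZ}.

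We show that it does not, even in the model of \cite{FZ}. Until time $\theta=\min(\tau,T-\tau)$, the coefficient $1-1/N^2$ can be replaced by any smaller smooth function of time for which the Riccati system remains solvable. The modified quadratic function is then a uniform limit of values of exact Markov perfect equilibria (Theorem \ref{thm:main}). As a result, the set $\mathcal E_N$ of possible average errors at time zero satisfies
\[
[C/N,\infty)\subset\mathcal E_N\subset[-C/N,\infty)
\]
(Theorem \ref{thm:lower}). Throughout, the history of the controls before time zero is fixed, trajectories are weak solutions, and the Nash system is required to hold outside a set that trajectories occupy for zero time. The equilibria need not be symmetric.

Without delay, on a finite horizon and with nondegenerate noise, closed-loop equilibria are known to converge. This is proved in \cite{CDLL} for smooth monotone data. For bounded coefficients, Lacker \cite{Lacker} shows that all limits are weak mean field equilibria, even when strategies depend on the past states. For linear-quadratic games with delay, open-loop equilibria and their limits are treated in \cite{ANV}. Examples of non-convergence in ergodic games are given in \cite{CR} and \cite{TZ}.

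The closest earlier observation is due to Cardaliaguet and Rainer \cite{CR}. They point out that the folk theorem of \cite{BCR} prevents Lacker's result from extending to players who observe each other's controls. That memory can create equilibria in linear-quadratic games goes back to Ba\c sar \cite{Basar}. The folk theorem of \cite{BCR} concerns approximate equilibria, supported by threats that need not be credible, and it produces no solution of a Nash system. Our equilibria are exact in every subgame and use only the state variable of \cite{FZ}. Two features of the model make this difficult: the state does not record the past noise, and the effect of one bank on another's value changes sign.

Several ideas in the proof are borrowed. Enforcing actions by transfers tangent to a ball of continuation values is the method of Fudenberg, Levine and Maskin \cite{FLM}, used in continuous time by Sannikov \cite{Sannikov}. Removing an error by successive corrections at finer scales is modeled on Nash \cite{Nash}. The moving cutoffs of Section \ref{sec:approx} are a form of the familiar shifted-grid argument.

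Section \ref{sec:game} recalls the game and defines its solutions. Section \ref{sec:quad} introduces the quadratic functions and states the main theorem, which is proved in Section \ref{sec:constr}. The comparison with the master equation is made in Section \ref{sec:lower}, and Section \ref{sec:concl} concludes. The appendices contain an algebraic construction and the existence of trajectories.

\section{The game with delay}\label{sec:game}

\subsection{The model}

Let $N\ge2$, $0<\tau<T$, $\sigma>0$, $\e>0$ and $c\ge0$. For $x\in\R^N$, write $\tilde x^i=x^i-\frac1N\sum_kx^k$. The reserves, and the costs from time $t_0$ on, are
\begin{gather*}
dX^i_t=(\alpha^i_t-\alpha^i_{t-\tau})\,dt+\sigma\,dW^i_t,\\
J^i=\E\Big[\int_{t_0}^T\Big(\frac12(\alpha^i_t)^2+\frac\e2(\tilde X^i_t)^2\Big)dt+\frac c2(\tilde X^i_T)^2\Big].
\end{gather*}
On $(-\tau,0)$ the control equals a fixed function $\phi\in L^2(-\tau,0;\R^N)$. It is convenient to replace $X_t$ by
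\[
\xi_t=X_t-\int_{t-\tau}^t\alpha_s\,ds,\qquad\text{so that}\qquad d\xi_t=\sigma\,dW_t .
\]
Thus we consider triples $(t,\xi,a)$, where $a\in L^2(-\tau,T;\R^N)$ extends $\phi$, and we put $x=\xi+\int_{t-\tau}^ta$. A \emph{state function} is a function of $(t,\xi,a)$ that depends on $a$ only through its restriction to $(t-\tau,t)$. For $t\le\tau$, every non-anticipative function is a state function. Continuity and closedness are understood sequentially, with weak convergence of $a$. The symbols $\nabla$ and $\Delta$ act on $\xi$, and $|F|_2=|F|+|\nabla F|+|\nabla^2F|$.

A \emph{play} from $(t_0,\xi,a)$ consists of a filtered probability space, a Brownian motion $W$ with $W_{t_0}=0$, and a progressively measurable $\alpha$ that equals $a$ before $t_0$ and satisfies $\E\int|\alpha|^2dt<\infty$. Along a play, state functions are evaluated at $(t,\xi+\sigma W_t,\alpha)$.

\subsection{The Nash system}

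We use pathwise derivatives in the spirit of \cite{Dupire}. A state function $F$ is \emph{regular} on an open set if $F,\nabla F,\nabla^2F$ are continuous there, and there are continuous state functions $\cT F$ and $D_kF$ such that, for fixed $(\xi,a)$, the map $t\mapsto F$ is locally absolutely continuous with
\begin{equation}\label{chain}
\frac{d}{dt}F(t,\xi,a)=\cT F+\sum_{k=1}^Na^k_t\,D_kF .
\end{equation}
Put $\cL=\cT+\frac{\sigma^2}2\Delta$. While a play stays in that open set,
\begin{equation}\label{ito}
dF=\Big(\cL F+\sum_k\alpha^k_tD_kF\Big)dt+\sigma\nabla F\cdot dW_t .
\end{equation}
This follows by splitting each increment into a change of $\xi$ and a change of $t$, and applying It\^o's formula to the first and \eqref{chain} to the second. In the notation of \cite{FZ}, $D_k=B^*\partial_{z^k}$ and $\cT=\partial_t+\sum_k\langle Az^k,\partial_{z^k}\rangle$.

For an $N\times N$ matrix $P$, let $\diag P$ be the vector of its diagonal entries and $M(P)$ its off-diagonal part. Define the quadratic map
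\begin{equation}\label{H}
H^i(P)=(P\alpha)_i+\tfrac12\alpha_i^2,\qquad\text{where }\alpha=-\diag P .
\end{equation}
With $DV=(D_kV^i)_{i,k}$, the Nash system of \cite{CFMS,FZ} reads
\begin{equation}\label{nash}
\cN^i(V):=\cL V^i+H^i(DV)+\frac\e2(\tilde x^i)^2=0,\qquad V^i(T)=\frac c2(\tilde x^i)^2 .
\end{equation}

\begin{Definition}\label{def:sol}
A vector $V$ of state functions is an \emph{equilibrium solution} if the following conditions hold.
\begin{itemize}
\item[(S1)] $V,\nabla V,\nabla^2V$ are continuous everywhere, and the terminal condition holds. There is a closed set $\Sigma$, in which every play almost surely spends zero time, outside which $V$ is regular and $\cN(V)=0$.
\item[(S2)] The feedback $\hat\alpha=-\diag DV$, set to zero on $\Sigma$, satisfies $|\hat\alpha|\le C(1+|\xi|+\|a\|_{L^1(t-\tau,t)})$.
\item[(S3)] For every $i$, every $(t_0,\xi,a)$, and every play from this point in which the banks $k\ne i$ use $\hat\alpha^k$,
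\[
J^i=V^i(t_0,\xi,a)+\frac12\,\E\int_{t_0}^T|\alpha^i_t-\hat\alpha^i_t|^2dt .
\]
\end{itemize}
\end{Definition}

By (S3), $\hat\alpha$ is a Markov perfect equilibrium with value $V$. Appendix \ref{app:plays} shows that plays following $\hat\alpha$ exist from every state. They also exist when one bank uses an arbitrary square-integrable control, so no such deviation is ruled out by an explosion of the others' controls.

\section{A family of quadratic functions}\label{sec:quad}

\subsection{Explicit formulas}

Let $\theta=\min(\tau,T-\tau)$. We work in the space $L^2([0,T],\e\,ds+c\,\delta_T)$, with inner product $\langle\cdot,\cdot\rangle$. Let $e_r$ and $\one_r$ be the indicator functions of $[r,r+\tau)$ and $[r,T]$. Consider a function $\gamma$ that is smooth on $[0,\theta]$, equals a positive constant on $(\theta,T]$, and is such that
\[
R_t=\Big(I+\int_t^T\gamma_r\,e_r\otimes e_r\,dr\Big)^{-1}
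\]
exists and is positive for all $t\in[0,T]$. The operator $R_t$ is the identity on functions supported in $[0,t)$ and preserves those supported in $[t,T]$. It satisfies
\begin{equation}\label{riccati}
\dot R_t=\gamma_t\,R_te_t\otimes R_te_t .
\end{equation}
This is the Riccati system in resolvent form; resolvents are also used in \cite{ANV}. Define
\begin{gather}
y^i_t=\tilde\xi^i\one_0+\int_{-\tau}^t\tilde a^i_r\,e_r\,dr,\qquad p_i=\langle R_te_t,y^i_t\rangle,\qquad K(t)=\langle R_te_t,\one_0\rangle,\nonumber\\
u^i=\frac12\langle\one_ty^i_t,R_t\one_ty^i_t\rangle+\frac{\sigma^2}2\Big(1-\frac1N\Big)\int_t^T\langle\one_r,R_r\one_r\rangle\,dr.\label{u}
\end{gather}
Both $p_i$ and $u^i$ are state functions, and $\sum_ip_i=0$. The first term of \eqref{u} equals $\frac12\langle y^i_t,R_ty^i_t\rangle-\frac\e2\int_0^ty^i_s(s)^2ds$, and $y^i_t(t)=\tilde x^i$. Differentiating, we find that $u$ is regular for $t\notin\{0,\theta,T-\tau,T\}$, with
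\begin{equation}\label{du}
\cL u^i+\frac\e2(\tilde x^i)^2=\frac{\gamma_t}2p_i^2,\qquad D_ku^i=P^{ik}:=\Big(\delta_{ik}-\frac1N\Big)p_i,\qquad u^i(T)=\frac c2(\tilde x^i)^2.
\end{equation}
Since $H^i(P)=-\frac12(1-N^{-2})p_i^2$, the function $u$ solves \eqref{nash} wherever $\gamma_t=1-N^{-2}$. The constant choice $\gamma\equiv1-N^{-2}$ gives the solution of \cite{CFMS,FZ}.

\begin{Lemma}\label{lem:gain}
We have $K(t)\ne0$ for almost every $t\in(0,\theta)$. Consequently, every play almost surely spends zero time in the closed set
\[
\Sigma=\big\{t\in\{0,\theta,T-\tau,T\}\big\}\cup\big\{t<\theta,\ p_1p_2\cdots p_N=0\big\}.
\]
\end{Lemma}

\begin{proof}
Let $g_t=R_t\one_0$, so that $\dot g_t=\gamma_tK(t)R_te_t$. For $t+j\tau<T$, put $K_j(t)=\langle e_{t+j\tau},g_t\rangle$ and $G_j(t)=g_t(t+j\tau)$. Then $K_0=K$ and $G_0=1$, and the definition of $R_t$ gives
\[
G_{j+1}(t)=1-\int_{t+j\tau}^{t+(j+1)\tau}\gamma_r\langle e_r,g_t\rangle\,dr .
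\]
These functions are piecewise Lipschitz. At almost every zero of $K$ in $(0,\theta)$ we have $\dot g_t=0$, and hence
\[
K_j'=\e(G_{j+1}-G_j),\qquad G_{j+1}'=\gamma_{t+j\tau}K_j-\gamma_{t+(j+1)\tau}K_{j+1}
\]
if $t+(j+1)\tau<T$. For the last index $j$ we have instead $K_j'=-\e G_j$.

A Lipschitz function has zero derivative almost everywhere on each level set, and $\gamma_{t+(j+1)\tau}>0$. By induction, $K_j=0$ and $G_j=1$ at almost every zero of $K$. The last index then gives $\e=0$, unless these zeros form a null set.

Along a play, $p_i$ is a continuous semimartingale on $(0,\theta)$ with martingale part $\int\sigma K\,d\tilde W^i$; see \eqref{dp} below. The occupation times formula gives the second claim.
\end{proof}

\subsection{Approximation by equilibria}

Call $\gamma$ \emph{admissible} if it is as above, with $\gamma\le1-N^{-2}$ on $[0,\theta]$ and $\gamma=1-N^{-2}$ on $(\theta,T]$. Admissible functions form a convex set. For such $\gamma$, put
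\[
\kappa_t=\sqrt{1-\gamma_t}\ge\frac1N,\qquad \alpha^*=-(1-\kappa_t)\,p .
\]
The value $\kappa=1/N$ gives the feedback of \cite{FZ}. For $\kappa=1$ there is no lending, and for $\kappa>1$ the direction of lending is reversed.

\begin{Theorem}\label{thm:main}
Let $N\ge2$ and $0<\tau<T$, fix the initial history $\phi$, and let $\gamma$ be admissible. For every $\eta\in(0,1)$ there is an equilibrium solution $V^\eta$, with the exceptional set $\Sigma$ of Lemma \ref{lem:gain}, such that:
\begin{itemize}
\item[(a)] $|V^\eta-u|_2\le\eta$ everywhere, and $V^\eta=u$ for $t=0$ and for $t\ge\theta$;
\item[(b)] for each initial state at time zero, $\E\int_0^\theta|\alpha_t-\alpha^*_t|^2dt\to0$ as $\eta\to0$, uniformly over the plays in which all banks use the feedback of $V^\eta$.
\end{itemize}
\end{Theorem}

\section{Construction of the equilibria}\label{sec:constr}

In this section $N$, $\phi$ and $\gamma$ are fixed. We localize by means of the finite dimensional variable
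\[
\zeta=(t,\xi,p,\Lambda),\qquad\Lambda=\Big|\int_0^ta\Big|^2+\int_0^t\Big|\int_0^sa\Big|^2ds .
\]
Let
\[
\cO=(0,\theta)\times\R^N\times\Big\{p:\sum_ip_i=0,\ p_1\cdots p_N\ne0\Big\}\times\R,\qquad\Omega=\zeta^{-1}(\cO).
\]
Functions on $\cO$ are also regarded as functions on $\Omega$. Let $\cC$ be the class of regular functions $F$ on $\Omega$ for which $F$, $\cT F$, $D_kF$ and all their $\xi$-derivatives are continuous, and are bounded when $\zeta$ ranges over a compact subset of $\cO$.

For $0<t<\theta$ and fixed $(\xi,a)$, we compute
\begin{equation}\label{dp}
\frac{dp_i}{dt}=\langle e_t,R_te_t\rangle(\tilde a^i_t+\gamma_tp_i)+\e\Big(\tilde\xi^i-\tilde x^i-\int_t^{t+\tau}\gamma_r\langle e_r,R_ty^i_t\rangle\,dr\Big).
\end{equation}
Moreover $|x|+\|y^i_t\|\le C(1+|\xi|+\sqrt\Lambda)$. Hence $u$ and the components of $\zeta$ belong to $\cC$. The map $\xi\mapsto\zeta$ is affine, with Lipschitz constant at most some $L$ independent of $(t,a)$.

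\subsection{From approximate to exact solutions}

The point of the next result is that the allowed error does not depend on the higher derivatives of $V$.

\begin{prop}\label{prop:correct}
There are $c_0\in(0,1)$ and $C_0$, depending only on $N$, with the following property. Let $b\ge1$, $f$ and $\eta_0$ be positive continuous functions on $\cO$. Suppose that $V\in\cC^N$ satisfies
\[
\|M(DV)\|\le b,\qquad\|M(DV)^{-1}\|\le b,\qquad|\cN(V)|\le f\le c_0b^{-6}.
\]
Then there is a regular $v$ on $\Omega$ with $\cN(V+v)=0$, $|v|_2\le\eta_0$ and $\|Dv\|\le C_0b^3f$.
\end{prop}

\begin{proof}
\emph{The linear step.} Write $M=M(DV)$, $\hat\alpha=-\diag DV$ and $F=\cN(V)$. By \eqref{H},
\[
H'(DV)Q=Q\hat\alpha-M\diag Q .
\]
Given a positive continuous function $\eta_1$ on $\cO$, we construct $v\in\cC^N$ with
\begin{equation}\label{linear}
|v|_2+|F+\cL v+H'(DV)Dv|\le\eta_1,\qquad\|Dv\|\le Cb^3f,
\end{equation}
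where $C$ depends only on $N$. The bound $f\le c_0b^{-6}$ is not used in this step.

Take a locally finite cover of $\cO$ by balls $B_l$ of radii $r_l$, and a subordinate smooth partition of unity $(\psi_l)$. Let $\xi_l$ be the $\xi$-component of the center of $B_l$. Choose the balls so small that $(2+2L)B_l$ is relatively compact in $\cO$, and that $b$ and $f$ vary on it by a factor at most two. Take a smooth cutoff equal to one on $(1+L)B_l$ and supported in $(2+L)B_l$, and let $\chi(t,a)$ be its value at $\zeta(t,\xi_l,a)$. Thus $\chi=1$ whenever $\zeta(t,\xi,a)\in B_l$.

Where $\chi\ne0$, put $M_0=M(t,\xi_l,a)$. Since $\nabla M$ is bounded over compact subsets of $\cO$, the balls can be taken so small that $\|M-M_0\|\,\|M_0^{-1}\|\le\frac12$ when $\chi\ne0$ and $|\xi-\xi_l|<r_l$. Let $\Pi_k$ be the projection on the $k$th axis, and set
\[
J_k=M_0\Pi_k-\Pi_kM_0^\top .
\]
This matrix is skew-symmetric and independent of $\xi$. As $M_0$ has zero diagonal, $(J_kv)_k=-(M_0^\top v)_k$.

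For fixed $a$ and $|\xi-\xi_l|<r_l$, solve the linear equation
\begin{equation}\label{ode1}
\dot v_l=\chi\Big[\lambda_l\sum_k(a^k_t-\hat\alpha^k)J_kv_l-\lambda_lMM_0^\top v_l-F\Big],\qquad v_l(0)=0,
\end{equation}
where $\lambda_l$ is a large constant. Where $\chi=1$ we have $D_kv_l=\lambda_lJ_kv_l$, and therefore $\cT v_l+H'(DV)Dv_l=-F$.

The skew-symmetric terms do not change $|v_l|$, and $v\cdot MM_0^\top v\ge\frac12|M_0^\top v|^2$. With $b$ and $f$ evaluated at the center of $B_l$, we obtain
\[
\frac d{dt}|v_l|\le\chi\Big(-\frac{\lambda_l}{8b^2}|v_l|+2f\Big),\qquad\text{so}\qquad|v_l|\le\frac{16b^2f}{\lambda_l},\quad\|Dv_l\|\le Cb^3f .
\]
The coefficient of $a_t$ in \eqref{ode1} does not depend on $\xi$. By induction, each $\xi$-derivative of $v_l$ therefore solves the same equation with $F$ replaced by a term bounded uniformly in $a$ and $\lambda_l$. Hence each such derivative is $O(1/\lambda_l)$, uniformly in $a$. Continuity under weak convergence of $a$ follows from the Arzel\`a--Ascoli theorem and uniqueness for \eqref{ode1}.

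Set $v=\sum_l\psi_lv_l$. The terms containing $\Delta v_l$ or a derivative of $\psi_l$ are $O(1/\lambda_l)$. So \eqref{linear} holds when the $\lambda_l$ are large.

\emph{The iteration.} Put $V_0=V$ and $f_n=2^{-n}f$. Apply the linear step to $V_n$, with bounds $2b$ and $f_n$ and with $\eta_1=\min(f_n/4,2^{-n-1}\eta_0)$. Call the result $v^{(n)}$, and let $V_{n+1}=V_n+v^{(n)}$. Since $H$ is a homogeneous quadratic map,
\[
|\cN(V_{n+1})|\le f_n/4+|H(Dv^{(n)})|\le f_n/4+Cb^6f_n^2\le f_{n+1}
\]
if $c_0$ is small. The total change of $M$ is at most $Cb^3f\le1/(2b)$, so the bounds $2b$ persist. The functions $V_n,\nabla V_n,\nabla^2V_n,DV_n$ and $\cN(V_n)$ converge uniformly over compact subsets of $\cO$. Hence so does $\cT V_n$, and the limit is regular and solves the equation.
\end{proof}

\subsection{An approximate solution}\label{sec:approx}

By \eqref{du},
\[
\cN(u+w)=\cL w+G(\zeta,Dw),\qquad\text{where}\quad G^i(\zeta,Q)=H^i(P+Q)+\frac{\gamma_t}2p_i^2 .
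\]
One can think of $w$ as a vector of small debts, with $Q^{ik}$ the amount charged to bank $i$ per unit borrowed by bank $k$. Let $Q^\circ(\zeta)$ be the diagonal matrix with entries $(1/N-\kappa_t)p_k$. These charges enforce $\alpha^*$:
\begin{equation}\label{core}
-\diag(P+Q^\circ)=\alpha^*,\qquad G(\zeta,Q^\circ)=Q^\circ\alpha^* .
\end{equation}
The next lemma modifies them so that the debts stay in a ball, whatever the banks do. It is proved in Appendix \ref{app:transfer}.

\begin{Lemma}\label{lem:transfer}
There is a continuous map $Q:\cO\times\R^N\to\R^{N\times N}$, Lipschitz in its second variable $v$, with $Q(\zeta,v)=Q(\zeta,v/|v|)$ for $|v|\ge1$, such that:
\begin{itemize}
\item[(i)] $Q(\zeta,n)^\top n=0$ and $n\cdot G(\zeta,Q(\zeta,n))\ge0$ for $|n|=1$;
\item[(ii)] $Q(\zeta,v)=Q^\circ(\zeta)$ for $|v|\le1/2$;
\item[(iii)] $|\diag Q(\zeta,v)|\le C|p|$, with $C$ depending only on $N$ and $\max\kappa$;
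\item[(iv)] $M(P+sQ(\zeta,v))$ is invertible for all $s\in[0,1]$.
\end{itemize}
\end{Lemma}

We will use these charges with $\zeta$ frozen on small cells. The boundaries of the cells move quickly, so the error they create is small on average in time.

Fix a smooth function $\Theta$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, with $0\le\Theta'\le4$. By the lemma, there is a continuous $b\ge1$ on $\cO$ with two properties. First, $\|P\|+\|Q(\zeta,v)\|+|G(\zeta,0)|\le b$. Second, every matrix within $1/b$ of some $P+sQ(\zeta,v)$, $s\in[0,1]$, has an off-diagonal part with $\|M\|\le b$ and $\|M^{-1}\|\le b$. Put
\[
f_1=\tfrac12c_0b^{-6},\qquad\eta_0=\eta\,\frac{t(\theta-t)}{\theta^2}\min(1,|p_1|,\dots,|p_N|)^3 .
\]
Below, $C_1\ge1$ is the constant in \eqref{average} and $c_1$ is a small constant. Both depend only on $N$.

\medskip\noindent\emph{Step 1: the cells.} Fix a locally finite smooth partition of unity $(\psi_m)$ on $\cO$ with compact supports, and powers of two $d_m$ with $\sum_md_m\le\eta$. Choose a positive continuous function $g$ with $4C_1g\le d_mf_1$ on each $\supp\psi_m$, and put $f_2=c_1\eta\,g\,b^{-4}$.

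Take a Whitney-type cover of $\cO$ by balls $B_l=B(\zeta_l,r_l)$, $l\ge1$. The closed doubled balls are contained in $\cO$, are locally finite, and have overlap bounded in terms of $N$. Choose the radii so small that on $2B_l$ the functions $b$ and $g$ vary by a factor at most two, and
\begin{equation}\label{frozen}
\|P(\zeta)-P(\zeta_l)\|+\|Q(\zeta,v)-Q(\zeta_l,v)\|+|G(\zeta,Q')-G(\zeta_l,Q')|\le f_2(\zeta)/4
\end{equation}
for all $v$ and all $\|Q'\|\le b(\zeta_l)$. Choose powers of two $n_l$ with $\sum_l1/n_l\le\eta$ and $b^2/n_l\le c_1g$ on $2B_l$.

Two sequences of lengths remain to be chosen: first $(h_m)$, and then a nonincreasing sequence $(\ell_l)$. All are of the form $2^{-j}\theta$, and we require
\begin{equation}\label{scales}
(n_l\ell_l)^{1/3}<\eta\,r_l/n_l,\qquad n_l\ell_l\le d_mh_m\ \text{ whenever }\overline{2B_l}\cap\supp\psi_m\ne\emptyset .
\end{equation}

\medskip\noindent\emph{Step 2: the debts.} Divide $[0,\theta]$ into intervals of length $\ell_l$, called \emph{$l$-pulses}, and group them into \emph{cycles} of $n_l$ pulses. Put $\varrho_l=g(\zeta_l)\ell_l$. On each pulse, starting from $v_l=0$, solve
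\begin{equation}\label{ode2}
\dot v_l=Q_l\,a_t-G(\zeta_l,Q_l),\qquad Q_l=Q(\zeta_l,v_l/\varrho_l).
\end{equation}
By (i), $|v_l|\le\varrho_l$ for every $a$. Inside each pulse, $v_l$ is regular and independent of $\xi$, and $Dv_l=Q_l$.

To the $j$th pulse of a cycle, $0\le j<n_l$, attach the \emph{shell}
\[
1+\frac j{n_l}\le\frac{|\zeta-\zeta_l|}{r_l}\le1+\frac{j+1}{n_l}.
\]
For $s$ in that pulse, let $\Phi_l(s,\zeta)$ be the product of two smooth cutoffs with values in $[0,1]$. The first is a function of $\zeta$, equal to one on the inner side of the shell and to zero on its outer side. The second is a profile in $s$, rescaled to the pulse. It vanishes near the ends of the pulse and equals one except on two monotone \emph{ramps} of total length $\ell_l/n_l$. The variable $s$ is treated as independent of the $t$-component of $\zeta$. Define
\[
\omega_l=\Theta(\Phi_l)\prod_{l'<l}\Theta(1-\Phi_{l'}),\qquad w_0=\sum_l\omega_l(t,\zeta)\,v_l(t).
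\]
At most one $\omega_l$ is nonzero at any point, and $w_0\in\cC^N$. The cutoffs produce the defect
\[
E(s,\zeta,a)=\sum_l\partial_s\omega_l\,v_l(s)+G\Big(\zeta,\sum_l\omega_lQ_l(s)\Big)-\sum_l\omega_l\,G(\zeta,Q_l(s)).
\]
Since $(\ell_l)$ is nonincreasing, $E$ and its $\zeta$-derivatives are bounded on compact subsets of $\cO$, uniformly in $s$, $a$ and the choice of $(\ell_l)$.

We claim that for fixed $\zeta\in\supp\psi_m$ and every block $[jh_m,(j+1)h_m]\subset[0,\theta]$,
\begin{equation}\label{average}
\frac1{h_m}\int_{jh_m}^{(j+1)h_m}|E(s,\zeta,a)|\,ds\le C_1g(\zeta).
\end{equation}
Only the boundedly many $l$ with $\zeta\in2B_l$ matter, and the block is a union of cycles for each of them. As $\omega_l\ge0$, at most one $\partial_s\omega_l$ is nonzero at a time. So the first sum in $E$ is at most $8g(\zeta)\sum_l\ell_l|\partial_s\Phi_l|$, and each $\ell_l|\partial_s\Phi_l|$ has average at most two.

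The other terms of $E$ are bounded by $Cb^2$. They cancel when all the $\Phi_l$ lie in $\{0,1\}$ and one of them equals one, because then exactly one $\omega_l$ equals one. This is the case unless, for one of the relevant $l$, either $s$ is in a ramp or $\zeta$ is in the current shell. For each $l$ that happens during a fraction at most $3/n_l\le3c_1g/b^2$ of the block. This proves \eqref{average}.

\medskip\noindent\emph{Step 3: averaging the defect.} Set $E=0$ for $s<0$. For $t\in[jh_m,(j+1)h_m)$, write $t_m=(t-jh_m)/(d_mh_m)$ and define
\[
Y_m(t,\zeta,a)=-\int_{jh_m}^tE(s,\zeta,a)\,ds-\big(1-\Theta(t_m)\big)\int_{(j-1)h_m}^{jh_m}E(s,\zeta,a)\,ds .
\]
This function is $C^1$ in $t$, also across the ends of the blocks. By \eqref{average} and the choice of $g$,
\[
|\partial_tY_m+E|\le\tfrac14\Theta'(t_m)f_1\quad\text{on }\supp\psi_m .
\]
There, $Y_m$ and its first two $\zeta$-derivatives are $O(h_m)$, uniformly in $(\ell_l)$. Set
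\[
w=w_0+\sum_m\psi_mY_m\in\cC^N .
\]

Consider $w$ and the terms of its derivatives that arise by differentiating through $\zeta$. They are $O(h_m)$ for $\psi_mY_m$ and $O(\ell_l)$ for $\omega_lv_l$. By choosing the $h_m$ and then the $\ell_l$ small, we make their sum smaller than any prescribed positive continuous function of $\zeta$. The remaining part of $Dw$ is $\sum_l\omega_lQ_l$, and the remaining part of $\cL w$ is
\[
\sum_l\partial_s\omega_l\,v_l-\sum_l\omega_lG(\zeta_l,Q_l)+\sum_m\psi_m\partial_tY_m .
\]
Using \eqref{frozen} and the definition of $E$, we can therefore arrange that
\begin{gather*}
|w|_2\le\eta_0,\qquad\Big\|Dw-\sum_l\omega_lQ_l\Big\|\le f_2/2,\\
|\cN(u+w)|\le f:=f_2+\frac{f_1}4\sum_m\psi_m\Theta'(t_m)\le c_0b^{-6}.
\end{gather*}

The matrix $D(u+w)$ is within $f_2\le1/b$ of some $P+sQ(\zeta,v)$. Proposition \ref{prop:correct} thus gives a solution $V$ of $\cN(V)=0$ on $\Omega$, with
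\begin{equation}\label{final}
|V-u|_2\le2\eta_0,\qquad\Big\|DV-P-\sum_l\omega_lQ_l\Big\|\le(C_0+1)b^3f .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Put $V^\eta=V$ on $\Omega$ and $V^\eta=u$ elsewhere. The first bound in \eqref{final}, together with Lemma \ref{lem:gain}, gives (a) and (S1). The second bound, together with (iii) and \eqref{frozen}, gives
\begin{equation}\label{growth}
|\hat\alpha|\le C(1+|p|),\qquad\text{with $C$ independent of }\eta .
\end{equation}
This implies (S2).

\medskip\noindent\emph{Verification of (S3).} Consider a play in which the banks $k\ne i$ use $\hat\alpha^k$. Outside $\Sigma$, equations \eqref{ito} and \eqref{nash} show that the drift of $V^{\eta,i}$ is
\begin{equation}\label{drift}
\tfrac12(\alpha^i-\hat\alpha^i)^2-\tfrac12(\alpha^i)^2-\tfrac\e2(\tilde X^i)^2 .
\end{equation}
This is integrable, and so is the drift of $u^i$. It remains to check that $\Sigma$ contributes nothing to $F=V^{\eta,i}-u^i$.

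Let $\chi_n=\prod_j\Theta(n|p_j|)$. The function $\chi_nF$ is regular on $\{0<t<\theta\}$, so \eqref{ito} applies to it. Where $\chi_n$ is not locally equal to one, we have $|F|_2\le n^{-3}$. By \eqref{dp}, the drift terms containing derivatives of $\chi_n$ therefore have integral $O(1/n)$ along each path. Also $\nabla(\chi_nF)\to\nabla F$ uniformly. Since the play spends zero time in $\Sigma$, dominated convergence gives It\^o's formula for $F$ on $(0,\theta)$. The finitely many exceptional times are covered by continuity. As $\nabla V^\eta$ has linear growth, taking expectations and using \eqref{drift} gives (S3).

\medskip\noindent\emph{Proof of (b).} Consider a play from time zero in which all banks use $\hat\alpha$. By \eqref{growth} and Gronwall's inequality,
\begin{equation}\label{dom}
|\alpha_t|+|\alpha^*_t|\le C\big(1+\sup_s|W_s|\big),
\end{equation}
uniformly in $\eta$. By \eqref{dp}, the $\frac13$-H\"older seminorm of $t\mapsto\zeta_t$ on $[0,\theta)$ is then at most $1/\eta$, with probability tending uniformly to one. We work on this event.

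By \eqref{scales}, during one $l$-cycle the path moves by less than the width of a shell. It therefore meets the current shell during at most two pulses of the cycle. Discard these pulses and all ramps, for every $l$. Also discard, for every $m$, the first fraction $d_m$ of each block. The discarded times have total measure at most $4\eta\theta$.

Let $t$ be a remaining time which is not the endpoint of a pulse and satisfies $\zeta_t\in\cO$. For each $l$, the path stays on one side of the shell during the $l$-pulse containing $t$. Let $l$ be the first index for which this is the inner side; it exists because the $B_l$ cover $\cO$. Call this pulse $I$.

The pulses are nested, so $\Phi_{l'}=0$ along the path during $I$ for all $l'<l$. Hence $\omega_l=1$ on $I$ outside the ramps. If $\supp\psi_m$ meets $2B_l$, the discarded parts of the $m$-blocks are unions of $l$-pulses, and $I$ is not among them. Hence $f=f_2$ along the path during $I$.

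As long as $|v_l|\le\varrho_l/2$, equations \eqref{core} and \eqref{ode2} give
\[
\dot v_l=Q^\circ(\zeta_l)\big(\alpha-\alpha^*(\zeta_l)\big).
\]
By \eqref{frozen} and \eqref{final}, the last factor is at most $Cb$ on the ramps and at most $Cb^3f_2$ on the rest of $I$, with $C$ depending only on $N$. Therefore
\[
|v_l|\le C\ell_l\big(b^2/n_l+b^4f_2\big)\le Cc_1\varrho_l<\varrho_l/2
\]
if $c_1$ is small. So $v_l$ never leaves the ball of radius $\varrho_l/2$ during $I$. It follows that $|\alpha_t-\alpha^*_t|\le Cb^3f_2\le C\eta$ for almost every remaining $t$. Together with \eqref{dom}, this proves (b). \qed

\section{Non-convergence of the Nash system}\label{sec:lower}

Let $R^1$, $K^1$ and $u^{1,i}$ be the objects of Section \ref{sec:quad} for $\gamma\equiv1$, the coefficient of the Riccati system of the master equation. Let $z^i$ be the initial state of bank $i$, consisting of $x^i$ and $\phi^i$. Let $\nu^i$ be the empirical measure of the other banks' initial states. In our notation, the solution of the master equation found in \cite[Section 4.3]{FZ} is
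\begin{equation}\label{U}
U(0,z^i,\nu^i)=\frac12\Big(\frac N{N-1}\Big)^2\langle y^i_0,R^1_0y^i_0\rangle+\frac{\sigma^2}2\int_0^T\langle\one_r,R^1_r\one_r\rangle\,dr .
\end{equation}
Define
\[
\mathrm{err}(V)=\frac1N\sum_{i=1}^N\big(V^i(0,z)-U(0,z^i,\nu^i)\big),
\]
and let $\mathcal E_N$ be the set of values of $\mathrm{err}(V)$ over all equilibrium solutions.

\begin{Theorem}\label{thm:lower}
Let $0<\tau<T$, and suppose that $\frac1N\sum_i(|x^i|^2+\|\phi^i\|_{L^2}^2)\le L_0$. There is a constant $C$, depending only on $L_0,\tau,T,\sigma,\e,c$, such that for every $N\ge2$
\[
[C/N,\infty)\subset\mathcal E_N\subset[-C/N,\infty).
\]
Moreover, for every $N\ge2$ there is an equilibrium solution $V$ whose equilibrium plays from $(0,z)$ satisfy $\E\int_0^\theta|\alpha_t|^2dt\le1/N$, and for which
\[
\mathrm{err}(V)\ge\Delta_0-\frac CN,\qquad\text{where}\quad\Delta_0=\frac{\sigma^2}2\int_0^\theta t\,K^1(t)^2\,dt>0 .
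\]
\end{Theorem}

\begin{proof}
For nonnegative $\gamma$ we have $\|R_t\|\le1$, so $R_t$ is a Lipschitz function of $\gamma$ in the supremum norm. Comparing \eqref{u} with \eqref{U} then gives $|\mathrm{err}(u)|\le C/N$, both for $\gamma\equiv1$ and for $\gamma\equiv1-N^{-2}$.

\emph{The second inclusion.} Take $\gamma\equiv1$, and sum \eqref{du} over $i$ using $\sum_ip_i=0$. For every play from $(0,z)$ we get
\[
\sum_iJ^i=\sum_iu^{1,i}(0,z)+\frac12\,\E\int_0^T|\alpha_t+p|^2dt .
\]
Apply this to an equilibrium play, for which $J^i=V^i(0,z)$. It gives $\mathrm{err}(V)\ge-C/N$.

\emph{The first inclusion.} By Theorem \ref{thm:main}(a), $\mathcal E_N$ contains $\mathrm{err}(u)$ for every admissible $\gamma$. This number is continuous along segments of admissible functions, and $\gamma\equiv1-N^{-2}$ is admissible. It is therefore enough to show that it is unbounded above.

Let $\gamma^\circ$ be the admissible function that vanishes on $[0,\theta]$. Its operator $R_t$ equals a fixed operator $R$ on $[0,\theta]$. By Lemma \ref{lem:gain}, there is $t_*\in(0,\theta)$ such that $e=e_{t_*}$ satisfies $\langle Re,\one_0\rangle\ne0$. Let $0<\Gamma<1/\langle e,Re\rangle$. On $[0,\theta]$, let $\gamma$ be $-\Gamma$ times a smooth probability density whose support shrinks to $t_*$. This $\gamma$ is eventually admissible. Uniformly in $r\le t_*/2$, the formula for the inverse of a rank-one perturbation gives
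\[
\langle\one_r,R_r\one_r\rangle\longrightarrow\langle\one_r,R\one_r\rangle+\frac{\Gamma\,\langle Re,\one_0\rangle^2}{1-\Gamma\langle e,Re\rangle}.
\]
The last term tends to infinity as $\Gamma\uparrow1/\langle e,Re\rangle$, and all other contributions to \eqref{u} are nonnegative.

\emph{The last claim.} For $\gamma^\circ$ we have $\alpha^*=0$ on $[0,\theta]$. Take $V=V^\eta$ with $\eta$ small enough in Theorem \ref{thm:main}(b). The operator $R_t$ is within $C/N^2$ of $R^1_{t\vee\theta}$, and $R^1_\theta\ge R^1_0$. Hence
\[
\mathrm{err}(V)\ge\frac{\sigma^2}2\int_0^\theta\langle\one_r,(R^1_\theta-R^1_r)\one_r\rangle\,dr-\frac CN .
\]
By \eqref{riccati}, the integrand equals $\int_r^\theta K^1(t)^2dt$. So the first term is $\Delta_0$, which is positive by Lemma \ref{lem:gain}.
\end{proof}

\begin{Remark}
The quantity $\frac1N\sum_i|V^i-U|$ estimated in \cite{FZ} is at least $\mathrm{err}(V)$. Over equilibrium solutions it thus has no finite upper bound, for any $N$. For the quadratic solution, the rate $1/N$ is correct on bounded data, and it is exact. Indeed, if all banks start from the same state, \eqref{u} and \eqref{U} give
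\[
u^i-U=-\frac{\sigma^2}{2N}\int_0^T\langle\one_r,R^1_r\one_r\rangle\,dr+O(N^{-2}).
\]
\end{Remark}

\begin{Remark}
The argument of \cite{CDLL} absorbs the difference of two feedbacks into the quadratic variation of the difference of the values. With delay, that quadratic variation controls only the $\xi$-derivatives, whereas the feedback is $-D_iV^i$. In the proof of \cite[Theorem 5.2]{FZ}, the remaining terms, which contain $[\partial_{z_1}V](-\tau)$, are placed on the left side of an inequality with a favorable sign and then dropped. They have no such sign in general. In Theorem \ref{thm:main}, $\nabla(V^\eta-u)$ tends to zero uniformly, while $D(V^\eta-u)$ does not, unless $\gamma\equiv1-N^{-2}$.
\end{Remark}

\section{Conclusion}\label{sec:concl}

For $0<\tau<T$, the master equation of \cite{FZ} identifies the lowest average equilibrium cost up to order $1/N$, and gives no upper bound. The reason is that repayment puts the past controls into the state, where they are observed without noise. A convergence theorem for general games with delay must therefore select among the equilibria. A smooth solution of the master equation and nondegenerate noise on the reserves are not sufficient.

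Our construction stops at time $\theta$ because it uses the whole history of the controls since time zero. We have not determined whether lending can be suppressed on the whole horizon. Nor have we determined whether non-convergence occurs among solutions that are smooth on the whole Hilbert space of histories, with no exceptional set.

\appendix

\section{The transfer matrices}\label{app:transfer}

We prove Lemma \ref{lem:transfer}. It suffices to construct $Q(\zeta,n)$ for $|n|=1$ satisfying (i), (iii) and (iv). Since $Q^\circ$ is diagonal, the extension
\[
Q(\zeta,v)=\Theta(|v|)\,Q(\zeta,v/|v|)+\big(1-\Theta(|v|)\big)Q^\circ(\zeta)
\]
then has all the required properties.

\medskip\noindent\emph{Definition.} Write $\kappa=\kappa_t$, $q_k=n_kp_k$, $q_k^-=\max(-q_k,0)$ and $S=\sum_kq_k$. Note that $q\ne0$. Assume first that $S\ge0$, and put
\[
\delta=\frac{\min_j|p_j|}{32N^3\kappa^2|p|},\qquad\beta=\Theta\Big(\frac{|q^-|}{2\delta S}\Big),\qquad\nu=1+\beta(N\kappa-1),\qquad r_k=\frac{\nu q_k-S}N,
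\]
with $\beta=1$ if $S=0$. Define
\[
\rho_k=\nu+(\nu-1)\frac{Sq_k^-}{|q^-|^2},\qquad\mu_k^0=\frac{S+\nu q_k^-}{S+\rho_kq_k^-},
\]
with $\rho_k=\nu$ and $\mu_k^0=1$ if $q_k\ge0$. Then
\begin{equation}\label{rho}
\sum_k\rho_kq_k=S,\qquad\mu_k^0(S-\rho_kq_k)=-Nr_k .
\end{equation}
Let $\pi_k=|n_k|$ if $n_k<0$ or $q_k<0$, and $\pi_k=0$ otherwise. Put $\lambda_k=\lambda/(1+2N\lambda\pi_k)$, so that $|\lambda_kn_k|\le1/(2N)$ whenever $\pi_k>0$. The number $\lambda\ge0$ is chosen to satisfy
\begin{equation}\label{lambda}
\sum_k\lambda_k\big(1+\tfrac12\lambda_kn_k\big)r_k^2=(1-\beta)\kappa^2|p||q| .
\end{equation}
Finally, set $Q=\tilde P-P$, where
\begin{gather*}
\tilde P^{kk}=-\alpha_k,\qquad\tilde P^{jk}=-\frac{p_j\rho_j\mu_k}N\quad(j\ne k),\\
\alpha_k=-\Big(1-\frac\nu N\Big)p_k+\lambda_kr_k,\qquad\mu_k=\mu_k^0(1+\lambda_kn_k)>0 .
\end{gather*}

\medskip\noindent\emph{Solving \eqref{lambda}.} If $|q^-|\ge2\delta S$, then $\beta=1$ and we take $\lambda=0$. Suppose $|q^-|\le2\delta S$. Since $\delta\le1/(32N)$, we have $|q|\le2S$, so the right side is at most $2\kappa^2|p|S$. The left side vanishes at $\lambda=0$, and has positive derivative in $\lambda$ when $r\ne0$. There are two cases.
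\begin{itemize}
\item Some $q_j\le0$. Then $|r_j|\ge S/N$ and $\pi_j\le2\delta S/|p_j|$. As $\lambda\to\infty$, the limit of the $j$th term is at least $|p_j|S/(8N^3\delta)\ge4\kappa^2|p|S$.
\item All $q_j>0$. Then $\nu=1$ and every $r_j$ is nonzero. Some $p_j$ is positive, so $n_j>0$ and $\pi_j=0$. The $j$th term is then unbounded.
\end{itemize}
In both cases there is a unique solution.

\medskip\noindent\emph{Regularity.} By the implicit function theorem, $\lambda$ is continuous in $(\zeta,n)$ and Lipschitz in $n$. The same is true of $\mu_k^0$, because
\begin{equation}\label{mu}
\frac1{\mu^0_k}=1+\frac{\nu-1}{|q^-|^2}\cdot\frac{S(q_k^-)^2}{S+\nu q_k^-},
\end{equation}
and $\nu=1$ near $q^-=0$. At $S=0$ we have $\tilde P^{kk}=(1-\kappa)p_k$ and $\tilde P^{jk}=-\kappa p_j$, which is odd in $p$. We may therefore define $Q(p,n)=-Q(-p,n)$ for $S<0$. As $H$ is even, it is enough to check the three properties for $S\ge0$.

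\medskip\noindent\emph{Property (i).} By \eqref{rho},
\[
(\tilde P^\top n)_k=-n_k\alpha_k+(1+\lambda_kn_k)r_k=q_k-S/N=(P^\top n)_k .
\]
So $Q^\top n=0$, and $n\cdot H(\tilde P)=\sum_k[(q_k-S/N)\alpha_k+\frac12n_k\alpha_k^2]$. Expanding this, and using $\sum_kp_k=0$ and \eqref{lambda}, we get
\[
n\cdot G(\zeta,Q)=(1-\beta)\kappa^2|p||q|-\frac12\Big(\kappa^2-\frac{\nu^2}{N^2}\Big)p\cdot q .
\]
This is nonnegative, since $0\le\kappa-\nu/N\le(1-\beta)\kappa$.

\medskip\noindent\emph{Property (iii).} We only need to bound $\lambda_kr_k$ when $|q^-|\le2\delta S$. The $k$th term of \eqref{lambda} is at most $2\kappa^2|p|S$. It is at least $\frac12|\lambda_kr_k||r_k|$, and also at least $\frac12|n_k|(\lambda_kr_k)^2$. If $|q_k|\le S/(2N\kappa)$, then $|r_k|\ge S/(2N)$, so $|\lambda_kr_k|\le8N\kappa^2|p|$. Otherwise $|n_k|\ge S/(2N\kappa|p|)$, so $(\lambda_kr_k)^2\le8N\kappa^3|p|^2$.

\medskip\noindent\emph{Property (iv).} Divide the $j$th row of $M(P+sQ)$ by $-p_j/N$. The result is the matrix $(1-s+s\rho_j\mu_k)_{j,k}$, which has rank at most two, minus its own diagonal $d_k=1-s+s\rho_k\mu_k>0$. By Sylvester's determinant identity and the Cauchy--Binet formula, its determinant is
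\[
(-1)^Nd_1\cdots d_N\bigg[1-N+\sum_{j<k}\frac{s(1-s)(\rho_j-\rho_k)(\mu_j-\mu_k)}{d_jd_k}\bigg].
\]
Consider a pair of indices, labeled so that $\rho_j>\rho_k$. Then $q_j^->q_k^-$, so $q_j<0$, and $\mu_j^0\le\mu_k^0$ by \eqref{mu}. Hence
\[
\frac{\mu_k}{\mu_j}\ge\frac{1-1/(2N)}{1+1/(2N)}\ge1-\frac1N .
\]
Since $s\rho_j\mu_j\le d_j$ and $1-s\le d_k$, this pair contributes at most $1/N$ to the sum. The bracket is therefore at most $-(N-1)/2$, and the determinant is nonzero. \qed

\section{Existence of plays}\label{app:plays}

\begin{Lemma}
Assume (S1) and (S2), and fix a starting point. There is a play in which all banks use $\hat\alpha$. Furthermore, let $\beta$ be a square-integrable progressively measurable control on a space carrying a Brownian motion $W$. For each $i$ there is a play in which the banks $k\ne i$ use $\hat\alpha^k$, and in which $(W,\alpha^i)$ has the law of $(W,\beta)$.
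\end{Lemma}

\begin{proof}
We prove the second statement; the proof of the first is the same. Let bank $i$ use $\beta$. Let each other bank use zero until $t_0+1/n$, and afterwards the value that its feedback had $1/n$ earlier. This defines adapted controls $\alpha^n$. By (S2) and Gronwall's inequality,
\[
\sup_{t\ge t_0}|\alpha^{n,k}_t|\le C\big(1+\sup_t|W_t|+\|\beta\|_{L^1}\big),\qquad k\ne i .
\]
The joint laws of $W$, $\beta$ and the primitives of the $\alpha^{n,k}$ are therefore tight. By Skorokhod's representation, we may assume that they converge almost surely along a subsequence. Then $\alpha^n\to\alpha$ weakly in $L^2$, almost surely.

The future increments of $W$ remain independent of the past in the limit, so the limit is a play. By (S1), it lies outside $\Sigma$ at almost every time, and $\hat\alpha$ is continuous there. Hence $\alpha^{n,k}_t$ converges boundedly, for almost every $t$, to $\hat\alpha^k$ evaluated along the limit. Thus $\alpha^k=\hat\alpha^k$ for $k\ne i$.
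\end{proof}

\end{document}
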